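# Minimax rates for recursive quantiles with nested histories: A limit of automatic debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive conditional means can be debiased period by period with Riesz representers. Chernozhukov, Newey, Singh, and Syrgkanis, who give this construction, outline an extension to recursive conditional quantiles. We study recursive quantiles with nested histories and a fixed number $T\ge2$ of periods. We assume bounded quantile functions and conditional distribution functions of Hölder smoothness $s>1$, with densities bounded below near the quantile. At every such law, the required representer fails to exist. If known classes of log cardinality $n\delta^2$ approximate the quantile functions, and the densities at the quantiles, to within $\delta$, then the minimax rate for the recursive functional, in the worst case over classes, is
$$n^{-s/(2s+T-1)}+\delta^{2s/(s+T)}.$$
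Recursing ordinary quantile regression can be far slower. With two candidates per period, one of them correct, its error can be of order $n^{-\frac12(2/3)^{T-1}}$.

## 1 Introduction

Many dynamic models in economics and finance evaluate the future by a quantile. Examples include dynamic quantile preferences (de Castro and Galvao, 2019) and time-consistent value at risk (Cheridito and Stadje, 2009). For a concrete case, let $Y$ be the terminal loss of a portfolio. Let $f_2$ be its conditional quantile given next year's information, and let $f_1$ be the conditional quantile of $f_2$ given today's information. The parameter $\theta_0=E(f_1)$ is the average capital needed today to meet next year's capital requirement with a prescribed probability.

With means in place of quantiles, $\theta_0$ is a recursive functional in the sense of Chernozhukov, Newey, Singh, and Syrgkanis (2026), henceforth CNSS. Under overlap, their recursive Riesz representers exist and estimation errors add across periods. Nuisance classes learnable at rate $\delta$ then give the rate $n^{-1/2}+\delta^2$, and the horizon $T$ affects only constants. Their Remark C.3 extends the orthogonal moment to quantiles, presupposing the representers, and leaves estimation and inference open. We ask how much of their theory survives that extension.

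Our primary contribution is the exact minimax rate. We consider nested histories, bounded quantile functions, and $s$-smooth conditional distribution functions with densities bounded below near the quantile. The second-period representer then never exists (Proposition 1). In the worst case over nuisance classes with log cardinality $n\delta^2$ and approximation error $\delta$, the rate for $\theta_0$ is
$$n^{-s/(2s+T-1)}+\delta^{2s/(s+T)}.\tag{1}$$
Thus the horizon enters both exponents, and the rate for means is recovered only as $s\to\infty$. The lower bound holds even when the distribution of the histories is known (Theorem 1). The upper bound uses smoothed recursive representers (Theorem 4).

Our secondary contribution concerns the quantile functions, under the same assumptions. The direct analogue of the CNSS regression estimator runs quantile regression backward in time. It can raise the inherited error to the power $2/3$ in every period (Theorem 2). We give an estimator whose errors add, provided that each period is measured in its own $L^p$ norm (Theorem 3). It attains the worst-case minimax rate $\delta^{2s/(2s+T-1)}$ for $f_1$. With $T=5$, $s=4$, and two candidates per period, the two methods have worst-case rates $n^{-8/81}$ and $n^{-1/3}$.

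### 1.1 Related work

The closest results concern a single irregular step. Levy and van der Laan (2018) note that the distribution function of a conditional treatment effect is not pathwise differentiable, and they debias a kernel-smoothed version. Chen and Gao (2026) obtain the minimax rate $n^{-s/(2s+k)}$ for integrals of an $s$-Hölder regression over a submanifold of codimension $k$, extending Stone (1980). The first term of (1) is a rate of this kind, with $k=T-1$, and its lower bound is the classical bump argument. To our knowledge, the second term, the attainment of (1) over general classes, and the two error propagation results are new. We assume no smoothness in the histories.

Balakrishnan, Kennedy, and Wasserman (2023) study the limits of functional estimation with generic learners. Gu, Yin, Cai, and Fan (2026) and Hu and Simchi-Levi (2026) take a worst case over classes of given complexity, and we follow them in this respect. Their lower bounds concern regular functionals without recursion.

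We borrow several tools: smoothed quantile residuals (Fernandes, Guerre, and Horta, 2021), estimation by pairwise comparisons (Baraud, Birgé, and Sart, 2017), density estimation by regression (Fan, Yao, and Tong, 1996), and mixture lower bounds (Ingster and Suslina, 2003). That inner noise biases an outer quantile is familiar from nested simulation (Gordy and Juneja, 2010). The one-step exponent $2/3$ comes from a margin argument like those of Audibert and Tsybakov (2007).

Section 2 defines the model, and Section 3 gives the lower bounds. Section 4 estimates the quantile functions, and Section 5 estimates $\theta_0$. Section 6 concludes. Proofs are in the appendices.

## 2 Recursive quantiles

### 2.1 Definition and examples

**Definition 1** (Recursive quantile functional). Fix $T\ge2$ and $\tau_1,\dots,\tau_T\in(0,1)$. An observation is $V=(H_T,Y)$. Histories are nested: $H_t$ is a function of $H_{t+1}$. With $H_{T+1}=V$ and $f_{T+1}=Y$, define
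$$f_t(H_t)=Q_{\tau_t}\{f_{t+1}(H_{t+1})\mid H_t\},\quad t=T,\dots,1,\qquad\theta_0=E\{f_1(H_1)\},$$
where $Q_\tau(\cdot\mid H_t)$ is the conditional $\tau$-quantile.

**Example 1** (Time-consistent value at risk). If $Y$ is a terminal loss, then $f_t$ is the composed value at risk at date $t$.

**Example 2** (Dynamic quantile preferences). Let $u_t$ be a flow utility that is a known function of $H_t$, and let $\beta>0$. Set $W_{T+1}=u_{T+1}$ and $W_t=u_t+\beta Q_\tau(W_{t+1}\mid H_t)$. Taking $Y=\sum_{t=1}^{T+1}\beta^{t-1}u_t$ gives $f_1=W_1$, so $\theta_0$ is average lifetime utility.

Write $U_t=f_{t+1}-f_t$. Let $F_t(\cdot\mid H_t)$ be its conditional distribution function, and let $v_t(H_t)=F_t'(0\mid H_t)$ be the density at the quantile. With $k=\lceil s\rceil-1$, the $C^s$ norm is the maximum of the suprema of the derivatives of orders $0,\dots,k$ and the $(s-k)$-Hölder constant of the $k$th derivative.

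**Assumption 1** (Smoothness). For some $s>1$ and $L\ge1$, almost surely and for each $t\le T$,
$$|f_t|\le L,\qquad\|F_t(\cdot\mid H_t)\|_{C^s(\mathbb R)}\le L,\qquad F_t'(u\mid H_t)\ge1/L\ \text{ for }|u|\le1/L.$$

We observe $2n$ independent copies of $V$, split into training and test folds of size $n$. Write $\|g\|_p=(E|g|^p)^{1/p}$, holding fitted functions fixed.

**Assumption 2** (Complexity). Let $N$ be an integer with $2\le N\le e^n$, and put $\delta^2=\ln(N)/n$. For each $t\le T$, the analyst has nonrandom sets $\mathcal F_t$ and $\mathcal V_t$ of at most $N$ functions of $H_t$, with values in $[-L,L]$ and $[1/L,L]$ respectively. Some $f_t^*\in\mathcal F_t$ and $v_t^*\in\mathcal V_t$ satisfy $\|f_t^*-f_t\|_2\le\delta$ and $\|v_t^*-v_t\|_2\le\delta$.

The sets may be nets of infinite classes, such as neural networks or Hölder balls. Then $\delta$ solves the usual entropy equation and plays the role of the critical radius in CNSS. The set $\mathcal V_t$ takes the place of their class of representers.

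Throughout, $c,C>0$ depend only on $s$, $T$, $L$, the levels $\tau_t$, and the kernel fixed in Section 4. For $\eta\in(0,1)$, put $\delta_\eta^2=\ln(N/\eta)/n$.

### 2.2 Previous work: A representer for each period

Let $\rho_t(u)=\tau_t-1(u\le0)$. Applied to Definition 1, Remark C.3 of CNSS gives the moment $E\{f_1+\sum_ta_t\rho_t(U_t)\}$. The first representer is $a_1=1/v_1$. The second must satisfy
$$E(a_2v_2g)=\frac{d}{dx}E\{a_1\rho_1(U_1+xg)\}\Big|_{x=0}\tag{2}$$
for all directions $g(H_2)$.

## 3 Nonexistence and lower bounds

### 3.1 Intuition: Two periods

Let $T=2$ and let $H_1$ be constant, so that $\theta_0$ is a quantile of $f_2(H_2)$. Consider the units whose $f_2$ lies within $h$ of $\theta_0$. They have probability of order $h$, and there are two ways to move $\theta_0$ by altering only them.

First, shift their values by $h^s$, the most that smoothness allows. The quantile moves by $h^s$, and the mean square change in $f_2$ is of order $h^{2s+1}$. The data cannot detect it if $h^{2s+1}\lesssim1/n$.

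Second, spread their values by $\pm b$, with the sign read from a covariate. If the size of the spread varies across the band, the quantile moves by $b^2/h$. Taking $b^2=h^{s+1}$ again moves it by $h^s$, now at the higher cost $h^{s+2}$. However, the covariate that carries the sign can be hidden among $N$ candidates. The data cannot detect the spread if $h^{s+2}\lesssim\ln(N)/n$.

With more periods, only units that stay in the band at every date matter. Each additional period multiplies both costs by $h$, which leads to (1).

### 3.2 This work: The horizon enters the exponent

**Proposition 1** (Nonexistence). *In Definition 1, suppose Assumption 1 holds. No integrable $a_2(H_2)$ satisfies (2) for all bounded $g(H_2)$ at which the derivative exists.*

The derivative in (2) concentrates on the null set $\{f_2=f_1\}$. Further smoothness does not help, since the proposition holds for every $s$. The next result quantifies the consequence for all estimators.

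**Theorem 1** (Lower bounds). *There is $L_0$, depending only on $s$, $T$, and the levels, with the following property. Let $L\ge L_0$ and $2\le N\le e^n$. For each statement below there are a sample space with nested histories, sets $\mathcal F_t,\mathcal V_t$, and a family $\mathcal P$ of at most $N$ laws satisfying Assumptions 1 and 2, for which the statement holds.*

1. *Every estimator $\hat\theta$ based on the $2n$ observations satisfies*
$$\max_{P\in\mathcal P}P\Big[|\hat\theta-\theta_0|\ge c\big\{n^{-s/(2s+T-1)}+\delta^{2s/(s+T)}\big\}\Big]\ge\frac38.$$
2. *For a given $t\le T$, every estimator $\hat f_t$ satisfies*
$$\max_{P\in\mathcal P}P\Big\{\|\hat f_t-f_t\|_1\ge c\,\delta^{2s/(2s+T-t)}\Big\}\ge\frac38.$$

*In each family, the law of $H_T$ is fixed and the sets contain the true functions exactly.*

Taking $N=2$ shows that root-$n$ estimation can fail when the analyst knows that the truth is one of two laws. The second statement rules out, for every estimator, a quantile version of the additive mean square recursion in Theorem 2 of CNSS.

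## 4 Estimating the recursive quantile functions

### 4.1 Intuition: Why recursive quantile regression is slow

Let $\hat E$ average over the training fold, and let $\ell_t(u)=u\rho_t(u)$ be the check loss. Recursive quantile regression sets $\check f_{T+1}=Y$ and
$$\check f_t\in\arg\min_{f\in\mathcal F_t}\hat E\,\ell_t(\check f_{t+1}-f),\qquad t=T,\dots,1.$$

An error of height $k$ on a band of width $k$ has $L^2$ norm of order $k^{3/2}$, yet it shifts the preceding quantile by $k$. A constant shift would pass through earlier periods without growing. But the check loss may prefer a candidate that reproduces the shift and adds a new spike of comparable $L^2$ norm. The loss of accuracy then repeats in every period.

**Theorem 2** (Recursive quantile regression).

1. *Suppose Assumptions 1 and 2 hold and $\delta_\eta\le1$. With probability at least $1-\eta$, for all $t\le T$,*
$$\|\check f_t-f_t\|_2\le C\delta_\eta^{(2/3)^{T-t}}.$$
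2. *There is a fixed law, with constant $H_1$ and infinitely differentiable $F_t$, that satisfies Assumption 1 for $L\ge L_0$ and has the following property. For suitable sets $\mathcal F_t=\{f_t,g_{t,n}\}$ of functions bounded by $L$,*
$$\liminf_{n\to\infty}P\Big\{\check f_1-\theta_0\ge c\,n^{-\frac12(2/3)^{T-1}}\Big\}>0.$$

The exponent $(2/3)^{T-1}$ is therefore exact for this method, whatever the smoothness of the truth.

### 4.2 Estimation with generic function classes

The remedy is to penalize spikes more heavily at each step back in time. Define
$$p_t=2+(T-t)/s.$$
Fix a continuously differentiable kernel $K$ supported on $[-1,1]$, with $K(0)\ne0$, $\int K=1$, and $\int w^jK(w)\,dw=0$ for integers $1\le j<s$. Put $K_h(u)=K(u/h)/h$ and
$$\rho_{t,h}(u)=\tau_t-\int_{u/h}^\infty K(w)\,dw,\qquad\text{so that }\rho_{t,h}'=K_h.$$

Let $\kappa=(8L^4\int|K|)^{-1/s}$. For candidates $f,g$, a pseudo-outcome $z$, and $D=f(H_t)-g(H_t)$, define
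$$\Psi_t(f,g;z)=\operatorname{sign}(D)\,|D|^{p_t-1}\,\rho_{t,\,\kappa|D|^{1/s}}\Big(z-\frac{f+g}2\Big),$$
with $\Psi_t=0$ when $D=0$. This statistic asks on which side of the two candidates' midpoint the pseudo-outcome falls. Their disagreement at the observed history sets both the weight and the bandwidth.

**Algorithm 1** (Recursive quantile tournament). Set $\hat f_{T+1}=Y$. For $t=T,\dots,1$, take
$$\hat f_t\in\arg\min_{g\in\mathcal F_t}\ \max_{f\in\mathcal F_t}\ \hat E\,\Psi_t(f,g;\hat f_{t+1}).$$

### 4.3 Sharp error propagation

**Theorem 3** (Additive error in changing norms). *Suppose Assumptions 1 and 2 hold. With probability at least $1-\eta$, for all $t\le T$,*
$$\|\hat f_t-f_t\|_{p_t}^{p_t}\le C\Big(\delta_\eta^2+\|\hat f_{t+1}-f_{t+1}\|_{p_{t+1}}^{p_{t+1}}\Big).$$
*Consequently, $\|\hat f_t-f_t\|_{p_t}\le C\delta_\eta^{2s/(2s+T-t)}$.*

By Theorem 1, this rate is optimal in the worst case over classes, in every $L^p$ norm with $1\le p\le p_t$. The recursion has the same form as that of CNSS, with the exponent $2$ replaced by $p_t$. Theorems 2 and 3 do not use the sets $\mathcal V_t$.

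## 5 Smoothed recursive Riesz representers

Once $\rho_1$ is replaced by $\rho_{1,h}$, the right side of (2) becomes $E\{a_1K_h(U_1)g\}$. The equation is then solved by $a_2=a_1K_h(U_1)/v_2$. Iterating gives weights supported on units that have stayed near the quantile in all past periods, so we fit each density on those units only.

**Algorithm 2** (Smoothed recursive debiasing). Fix $h\in(0,1]$.

1. Compute $\hat f_t$ by Algorithm 1. Put $\hat U_t=\hat f_{t+1}-\hat f_t$ and $B_t=\{|\hat U_j|\le h\text{ for all }j<t\}$.
2. On the training fold, take $\hat v_t\in\arg\min_{v\in\mathcal V_t}\hat E[1_{B_t}\{K_h(\hat U_t)-v(H_t)\}^2]$.
3. Set $\hat a_1=1/\hat v_1$ and $\hat a_{t+1}=\hat a_tK_h(\hat U_t)/\hat v_{t+1}$ for $t<T$.
4. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance, over the test fold, of
$$\hat\psi=\hat f_1+\sum_{t=1}^T\hat a_t\,\rho_{t,h}(\hat U_t).$$

**Theorem 4** (Matching upper bound). *Suppose Assumptions 1 and 2 hold and $\delta_\eta^2\le h^{s+T}\le1$. With probability at least $1-\eta$,*
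$$|\hat\theta-\theta_0|\le C\Big[h^s+\Big\{\frac{\ln(2/\eta)}{nh^{T-1}}\Big\}^{1/2}\Big].$$

For fixed $\eta$, the choice $h=\max\{n^{-1/(2s+T-1)},\delta_\eta^{2/(s+T)}\}$ attains (1). If $\delta_\eta>1$, the estimator zero does so. Together with Theorem 1, this identifies (1) as the minimax rate in the worst case over classes, for $L\ge L_0$ and any fixed failure probability $\eta<3/8$.

**Corollary 1** (Inference). *Suppose Assumptions 1 and 2 hold, $nh^{2s+T-1}\to0$, and $\delta^2=o(h^{s+T})$. Then $n^{1/2}(\hat\theta-\theta_0)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$, and $\hat\sigma^2$ is of exact order $h^{1-T}$ in probability.*

Such a bandwidth exists when $\delta=o\{n^{-(s+T)/(4s+2T-2)}\}$. This condition replaces the familiar $\delta=o(n^{-1/4})$. Its threshold is the point at which the second term of (1) overtakes the first.

## 6 Discussion: From constants to exponents

Debiasing a recursive mean reweights the population. Debiasing a recursive quantile confines attention to units that remain near the quantile at every date, and these become rarer with each period. The additive error recursion and the telescoping correction of CNSS both survive in modified form, but the root-$n$ rate does not.

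Our results have four limitations. Optimality is in the worst case over classes, so a particular class may allow a smaller second term. The algorithms use $s$ and $L$, and we make no claim of computational efficiency. The horizon is fixed. Finally, Proposition 1 relies on nesting, and we have not determined the rate for Markov models in which the state forgets its past.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207.

Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

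Cheridito, P. and Stadje, M. (2009). Time-inconsistency of VaR and time-consistent alternatives. *Finance Research Letters* 6.

Chernozhukov, V., Newey, W. K., Singh, R., and Syrgkanis, V. (2026). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, July 2026 draft (first draft 2022).

de Castro, L. and Galvao, A. F. (2019). Dynamic quantile models of rational behavior. *Econometrica* 87.

Fan, J., Yao, Q., and Tong, H. (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika* 83.

Fernandes, M., Guerre, E., and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics* 39.

Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Science* 56.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

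Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Levy, J. and van der Laan, M. (2018). Kernel smoothing of the treatment effect CDF. arXiv:1811.06514.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8.

# Proofs

## A Proofs for Section 3

### A.1 Proof of Proposition 1

By nesting, $g_\epsilon=1(|U_1|\le\epsilon)$ is a function of $H_2$. For $|x|<\epsilon$, the events $\{U_1+xg_\epsilon\le0\}$ and $\{U_1\le-x\}$ coincide. Hence
$$E\{a_1\rho_1(U_1+xg_\epsilon)\}=E[a_1\{\tau_1-F_1(-x\mid H_1)\}].$$
By dominated convergence, the derivative at zero is $E(a_1v_1)=1$, for every $\epsilon>0$. But $P(U_1=0)=0$ and $v_2\le L$, so $E(a_2v_2g_\epsilon)\to0$ as $\epsilon\to0$ for any integrable $a_2$. ∎

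### A.2 A baseline law and two perturbations

Choose $r\in(0,1)$ and $C^\infty$ densities $q_t$, supported on $[-1,1]$, that equal one on $[-r,r]$ and have $\tau_t$-quantile zero. Let $G_t$ be their distribution functions. Under the baseline law $P_0$, the variables $X_t\sim q_t$, $t\le T$, are independent, and
$$H_t=(X_1,\dots,X_{t-1}),\qquad S_t=X_1+\dots+X_{t-1},\qquad Y=S_T+X_T.$$
Then $f_t=S_t$, $v_t=1$, and $\theta_0=S_1=0$.

Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Put $\tilde\phi(x)=(1-x)\phi(x)$.

**Lemma A.1** (Shift and spread). *For all sufficiently small $\beta_0>0$ and all $0<h\le r$, the following hold.*

1. *If $|b|\le\beta_0h^s$ and $\varphi\in\{\phi,\phi^2\}$, then $X_t+b\varphi(X_t/h)$ has $\tau_t$-quantile $b$.*
2. *If $b^2\le\beta_0^2h^{s+1}$ and $\xi$ is an independent uniform sign, then $X_t+\xi b\tilde\phi(X_t/h)$ has $\tau_t$-quantile $b^2/h$.*

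*In both cases, the distribution function is within $1/2$ of $G_t$ in $C^s$ norm.*

*Proof.* Let $\varphi\in\{\phi,\phi^2,\tilde\phi\}$ and $\beta=b/h$, so that $|\beta|\le\beta_0$. For small $\beta_0$, the map $x\mapsto x+\beta\varphi(x)$ is an increasing diffeomorphism that is the identity outside $[-1,1]$. Write its inverse as $w+\Gamma_\beta(w)$. By the implicit function theorem, $\Gamma$ is jointly smooth in $(\beta,w)$. It vanishes when $\beta=0$ or $|w|\ge1$. Taylor expansion in $\beta$ therefore gives
$$\|\Gamma_\beta\|_{C^s}\le C_0|\beta|,\qquad\|\Gamma_\beta+\Gamma_{-\beta}\|_{C^s}\le C_0\beta^2,$$
with $C_0$ depending only on $s$ and $\phi$.

Since $G_t$ has slope one on $[-h,h]$, the two distribution functions are
$$G_t(u)+h\Gamma_\beta(u/h)\qquad\text{and}\qquad G_t(u)+\tfrac h2(\Gamma_\beta+\Gamma_{-\beta})(u/h).$$
The rescaling multiplies $C^s$ norms by at most $h^{1-s}$. The added terms thus have norms at most $C_0\beta_0$ and $C_0\beta_0^2$, which proves the last claim. In particular, both densities are at least $1/2$ on $[-r,r]$.

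The first quantile is the image of zero under an increasing map, namely $b$. For the second, let $\beta_0\le1/10$ and $|w|\le1/4$. The inverse map is then $(w-\beta)/(1-\beta)$, so the distribution function at $hw$ is
$$\tau_t+\frac h2\Big(\frac{w-\beta}{1-\beta}+\frac{w+\beta}{1+\beta}\Big)=\tau_t+h\,\frac{w-\beta^2}{1-\beta^2}.$$
It equals $\tau_t$ at $hw=h\beta^2=b^2/h$. ∎

### A.3 Proof of Theorem 1

Enlarge $P_0$ by an independent vector $Z$, uniform on $\{-1,1\}^{N-1}$. Call the signs *late* if $Z$ is appended only to $H_T$, and *early* if it is appended to every $H_t$. Histories are nested in both cases.

**Step 1: Changing the terminal quantile.** Let $\zeta(x)=\phi(x/r)$. For a function $g(H_T)$ with $|g|\le2\beta_0$, define
$$dP_g/dP_0=1-g(H_T)\zeta'(X_T).$$
Take $\beta_0$ so small that $2\beta_0\le r/4$ and $2\beta_0\sup|\zeta'|\le1/2$. Under $P_g$, the law of $H_T$ is unchanged, and $X_T$ has conditional distribution function $G_T-g\zeta$. On $[-r/2,r/2]$ this equals $\tau_T+x-g$. Hence $f_T=S_T+g$, and Assumption 1 holds in period $T$ for large $L_0$.

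**Step 2: Three families.** Let $\Pi_{j:k}=\prod_{i=j}^k\phi(X_i/h)$, with empty products equal to one. Each family consists of $P_0$ and $m$ alternatives $P_{g_j}$. We compute the quantile functions backward, applying Lemma A.1 conditionally on each history.

(a) Take late signs, $m=1$, and $g_1=\beta_0h^s\Pi_{1:T-1}$. Part 1 of the lemma gives $f_u=S_u+\beta_0h^s\Pi_{1:u-1}$ for all $u\le T$. Hence
$$\theta_0=\beta_0h^s,\qquad Eg_1^2\le Ch^{2s+T-1}.$$

(b) Take late signs, $m=N-1$, and $g_j=Z_j\beta_0h^{(s+1)/2}\Pi_{1:T-2}\,\tilde\phi(X_{T-1}/h)$. Apply part 2 in period $T-1$, and part 1 with $\phi^2$ in earlier periods. This gives $f_u=S_u+\beta_0^2h^s\Pi_{1:u-1}^2$ for $u\le T-1$. Hence
$$\theta_0=\beta_0^2h^s,\qquad Eg_j^2\le Ch^{s+T}.$$

(c) Fix $t$. Take early signs, $m=N-1$, and $g_j=Z_j\beta_0h^s\Pi_{t:T-1}$. Part 1 gives $f_u=S_u+Z_j\beta_0h^s\Pi_{t:u-1}$ for all $u\le T$. Hence
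$$|f_t-S_t|=\beta_0h^s\text{ everywhere},\qquad Eg_j^2\le Ch^{2s+T-t}.$$

In every application of the lemma, the quantile lies in $[-r/2,r/2]$ and the density is at least $1/2$ on $[-r,r]$. So all these laws satisfy Assumption 1 for large $L_0$. Assumption 2 holds if $\mathcal F_u$ and $\mathcal V_u$ list the true functions under the $m+1\le N$ laws.

**Step 3: Testing.** In each family, $E(g_jg_k)=0$ for $j\ne k$, and $Eg_j^2$ does not depend on $j$. Expanding the squared likelihood ratio gives
$$\chi^2\Big(\frac1m\sum_{j=1}^mP_{g_j}^{\otimes2n},\,P_0^{\otimes2n}\Big)=\frac{\{1+Eg_1^2\int(\zeta')^2\}^{2n}-1}m.$$
Suppose that $2n\,Eg_1^2\int(\zeta')^2\le\frac14\ln(m+1)$. Then the divergence is at most $\{(m+1)^{1/4}-1\}/m\le1/4$, so the total variation distance is at most $1/4$. Any test of $P_0$ against the alternatives therefore errs with probability at least $3/8$ under some law in the family.

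For a small constant $c$, the supposition and $h\le r$ both hold when
$$h=c\,n^{-1/(2s+T-1)},\qquad h=c\,\delta^{2/(s+T)},\qquad h=c\,\delta^{2/(2s+T-t)}$$
in families (a), (b), and (c) respectively. An estimator defines a test that rejects when the estimate is at least half the separation away from the baseline value. An error of this test implies an estimation error of at least half the separation. The first statement follows from whichever of (a) and (b) has the larger separation, and the second follows from (c). ∎

## B Proofs for Section 4

### B.1 Concentration and smoothing

Let $\mathcal G$ be a nonrandom set of at most $N^{T+1}$ functions bounded by $b$. By Bernstein's inequality and a union bound, with probability at least $1-\eta/(3T)$,
$$|(\hat E-E)g|\le C(\|g\|_2\delta_\eta+b\delta_\eta^2)\quad\text{for all }g\in\mathcal G.\tag{B.1}$$
We always let $\mathcal G$ range over all possible values of the previously fitted functions, so the training fold may be reused.

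Abbreviate $F_t(\cdot\mid H_t)$ to $F_t$. For $H_t$-measurable $x$ and $h>0$,
$$E\{\rho_{t,h}(U_t+x)\mid H_t\}=\tau_t-\int F_t(hw-x)K(w)\,dw.$$
Taylor's theorem and the vanishing moments of $K$ give
$$\big|E\{\rho_{t,h}(U_t+x)\mid H_t\}-\{F_t(0)-F_t(-x)\}\big|\le Lh^s\textstyle\int|K|,\tag{B.2}$$
$$\big|E\{K_h(U_t)\mid H_t\}-v_t\big|\le Ch^{s-1}.\tag{B.3}$$
We also use throughout that $U_t$ has conditional density at most $L$.

### B.2 Proof of Theorem 2

For a variable $W$ with distribution function $G$, differentiation in $x$ shows that
$$E\{\ell_t(W-x)-\ell_t(W)\}=\int_0^x\{G(u)-\tau_t\}\,du.\tag{B.4}$$

**Step 1: Upper bound.** Let $e=\check f_{t+1}-f_{t+1}$. For $f\in\mathcal F_t$, let $d=f-f_t$ and
$$\Lambda_e(d)=\ell_t(U_t+e-d)-\ell_t(U_t+e).$$
By (B.4) and Assumption 1, $c\|d\|_2^2\le E\Lambda_0(d)\le C\|d\|_2^2$. Since $\ell_t$ is piecewise linear with a unit change of slope at zero,
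$$|\Lambda_e(d)-\Lambda_0(d)|\le\min(|e|,|d|)\,1(|U_t|\le|e|+|d|).$$

Fix a small constant $\lambda\in(0,1)$. The event $\{|e|\le\lambda|d|\}$ contributes at most $4L\lambda\|d\|_2^2$ to the expectation of the right side. For any $k>0$, its complement contributes at most
$$E\{|e|1(|U_t|\le C|e|)\}\le Ck^2+\|e\|_2^2/k,$$
by splitting at $|e|=k$. Optimizing over $k$ gives
$$c\|d\|_2^2-C\|e\|_2^{4/3}\le E\Lambda_e(d)\le C\|d\|_2^2+C\|e\|_2^{4/3}.$$

Now $|\Lambda_e(d)|\le|d|$ and $\hat E\Lambda_e(\check f_t-f_t)\le\hat E\Lambda_e(f_t^*-f_t)$. By (B.1), $\|\check f_t-f_t\|_2\le C(\delta_\eta+\|e\|_2^{2/3})$. Iterating from $e=0$ at $t=T$ proves the first statement.

**Step 2: The example.** Use the baseline law of Appendix A.2. Set
$$k_T=n^{-1/3},\qquad k_t=\tfrac12k_{t+1}^{2/3},\qquad\mu_t=k_{t+1}+\dots+k_T,$$
with $\mu_T=0$. The false candidates are $g_1=\mu_1$ and
$$g_t=S_t+\mu_t+k_t1(|X_{t-1}|\le k_t),\qquad t\ge2.$$
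For large $n$, we have $k_T\le\dots\le k_2\le r/(2T)$.

**Step 3: The terminal period.** The loss of $g_T$ minus that of $f_T$ is
$$1(|X_{T-1}|\le k_T)\{\ell_T(X_T-k_T)-\ell_T(X_T)\}.$$
It is bounded by $k_T\to0$. Its mean is $k_T^3=1/n$, and its variance is $\{2\tau_T(1-\tau_T)+o(1)\}/n$. By the Lindeberg theorem, its sum over the training fold converges to $\mathcal N\{1,2\tau_T(1-\tau_T)\}$. So $P(\check f_T=g_T)$ has a positive limit.

**Step 4: Earlier periods.** Fix $t<T$ and write $k=k_{t+1}$. The variable
$$W=g_{t+1}-S_t-\mu_t=X_t-k1(|X_t|>k)$$
is independent of $H_t$ and has $\tau_t$-quantile zero. Its density is one on $(-k,0)$ and at most two on $(0,r/2)$.

With pseudo-outcome $g_{t+1}$, compare each candidate to the prediction $S_t+\mu_t$ by (B.4). Since $\mu_t\ge k$, the true function $S_t$ has excess risk at least $k^2/2$. The candidate $g_t$ has excess risk at most $2k_t\cdot k_t^2=k^2/4$.

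Moreover, $\|g_t-S_t\|_2\le Ck$. The empirical loss difference therefore has standard deviation at most $Ckn^{-1/2}$, which is $o(k^2)$ because $k\ge n^{-1/3}$. By Chebyshev's inequality, $P(\check f_{t+1}=g_{t+1},\check f_t\ne g_t)\to0$.

Hence, with probability bounded away from zero,
$$\check f_1=\mu_1\ge k_2\ge c\,n^{-\frac13(2/3)^{T-2}}=c\,n^{-\frac12(2/3)^{T-1}},$$
whereas $\theta_0=0$. ∎

### B.3 Proof of Theorem 3

**Lemma B.1** (Comparison). *Let $f,g$ be functions of $H_t$ bounded by $L$, and let $z=f_{t+1}+e$, with $e=0$ if $t=T$. Under Assumption 1,*
$$E\Psi_t(f,g;z)\ge c\|f-g\|_{p_t}^{p_t}-C\|f-f_t\|_{p_t}^{p_t}-C\|e\|_{p_{t+1}}^{p_{t+1}}.$$

*Proof.* Write $p=p_t$, $D=f-g$, $b=f-f_t$, $h=\kappa|D|^{1/s}$, and $x=D/2-b$. Then $z-(f+g)/2=U_t+x+e$. Condition on $H_t$, and assume $D\ne0$.

First set $e$ aside. Let $c_0=1/(2L^3)$. Since $|D|\le2L$, Assumption 1 gives
$$\operatorname{sign}(D)\{F_t(0)-F_t(-D/2)\}\ge c_0|D|.$$
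By the choice of $\kappa$, the error in (B.2) is at most $c_0|D|/4$. Hence
$$\operatorname{sign}(D)\,E\{\rho_{t,h}(U_t+x)\mid H_t\}\ge\tfrac34c_0|D|-L|b|.$$

Next let $W=|\rho_{t,h}(U_t+x+e)-\rho_{t,h}(U_t+x)|$, so that $W\le C|e|/h$. Because $|D|\le2L$ and $s>1$, every small constant $\lambda$ satisfies $\lambda|D|\le h$.

On $\{|e|\le\lambda|D|\}$, the variable $W$ vanishes unless $|U_t+x|\le2h$, an event of conditional probability at most $4Lh$. This case contributes at most $C\lambda|D|$ to $E(W\mid H_t)$, which is at most $c_0|D|/4$ for small $\lambda$.

On $\{|e|>\lambda|D|\}$, we have $t<T$ and $p-1/s=p_{t+1}\ge2$, so
$$|D|^{p-1}W\le C|D|^{p_{t+1}-1}|e|\le C|e|^{p_{t+1}}.$$

Combining these bounds,
$$E(\Psi_t\mid H_t)\ge\tfrac12c_0|D|^p-L|b||D|^{p-1}-CE(|e|^{p_{t+1}}\mid H_t).$$
Young's inequality bounds $L|b||D|^{p-1}$ by $c_0|D|^p/4+C|b|^p$. Taking expectations proves the lemma. ∎

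To prove the theorem, note that $|\Psi_t|\le C|D|^{p_t-1}$ and $p_t\ge2$. Thus $\Psi_t$ is bounded and $E\Psi_t^2\le CE|D|^{p_t}$. Also, $\|f_t^*-f_t\|_{p_t}^{p_t}\le C\delta^2$. Lemma B.1 and (B.1) now give, for all $g\in\mathcal F_t$,
$$\hat E\Psi_t(f_t^*,g;\hat f_{t+1})\ge c\|f_t^*-g\|_{p_t}^{p_t}-\mathcal E_t,\qquad\mathcal E_t=C\big(\delta_\eta^2+\|\hat f_{t+1}-f_{t+1}\|_{p_{t+1}}^{p_{t+1}}\big).$$

Since $\Psi_t$ is antisymmetric in $(f,g)$, it follows that $\max_f\hat E\Psi_t(f,f_t^*;\hat f_{t+1})\le\mathcal E_t$. By the definition of $\hat f_t$,
$$c\|f_t^*-\hat f_t\|_{p_t}^{p_t}-\mathcal E_t\le\max_{f\in\mathcal F_t}\hat E\Psi_t(f,\hat f_t;\hat f_{t+1})\le\mathcal E_t.$$
The triangle inequality gives the one-step bound. A union bound over $t$ and iteration give
$$\|\hat f_t-f_t\|_{p_t}^{p_t}\le C\delta_\eta^2\quad\text{for all }t\le T,\tag{B.5}$$
with probability at least $1-\eta/3$. ∎

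## C Proofs for Section 5

### C.1 Proof of Theorem 4

Work on the event (B.5), holding the fitted functions fixed. Let $\Delta_t=\hat f_t-f_t$, so that $\Delta_{T+1}=0$ and $\hat U_t=U_t-\Delta_t+\Delta_{t+1}$. By nesting, $B_t$ and $\hat a_t$ are $H_t$-measurable.

**Step 1: Localization.** Since $\delta_\eta^2\le h^{s+T}$ and $s(p_t-2)=T-t$, (B.5) implies
$$E\{\Delta_t^21(|\Delta_t|>h^s)\}\le Ch^{s+t},\qquad P(|\Delta_t|>h)\le Ch^{s+t-2}.\tag{C.1}$$
Let $J_t=B_t\cap\{|U_t-\Delta_t|\le2h\}$. Then
$$P(J_t\mid H_t)\le4Lh\,1_{B_t},\qquad B_{t+1}\subset J_t\cup\{|\Delta_{t+1}|>h\}.\tag{C.2}$$
Hence $P(B_{t+1})\le4LhP(B_t)+Ch^{s+t-1}$. Induction gives the first bound below, for $t\le T+1$. The other two follow by splitting at $h^s$ and using (C.1):
$$P(B_t)\le Ch^{t-1},\qquad E(1_{B_t}\Delta_t^2)\le Ch^{s+t},\qquad E(1_{J_t}\Delta_{t+1}^2)\le Ch^{s+t+1}.\tag{C.3}$$

**Step 2: The density estimates.** Fix $t$ and let $\epsilon^2=h^{s+t-2}$. For $v\in\mathcal V_t$, put $d=v-v_t^*$ and $\nu^2=E(1_{B_t}d^2)$. The loss of $v$ minus that of $v_t^*$ is
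$$\Lambda=1_{B_t}\big[d^2-2d\{K_h(\hat U_t)-v_t^*\}\big].$$

Let $W=K_h(\hat U_t)-K_h(U_t-\Delta_t)$. Then
$$1_{B_t}|W|\le Ch^{-2}|\Delta_{t+1}|1_{J_t}+Ch^{-1}1(|\Delta_{t+1}|>h).$$
By Cauchy–Schwarz, (C.1)–(C.3), and boundedness of $d$,
$$E(1_{B_t}|dW|)\le Ch^{-2}(h\nu^2)^{1/2}h^{(s+t+1)/2}+Ch^{s+t-2}=C(\nu\epsilon+\epsilon^2).$$

Next, (B.3) and $\int|K_h(u-x)-K_h(u)|\,du\le C|x|/h$ give
$$|E\{K_h(U_t-\Delta_t)\mid H_t\}-v_t^*|\le C(h^{s-1}+|\Delta_t|/h)+|v_t-v_t^*|.$$
By (C.3) and Assumption 2, the square of the right side integrates to at most $C\epsilon^2$ over $B_t$. Therefore
$$E\Lambda\ge\nu^2-C(\nu\epsilon+\epsilon^2).$$

For the empirical fluctuation, note that $|\Lambda|\le C/h$ and $1_{B_t}K_h(\hat U_t)^2\le Ch^{-2}1_{B_{t+1}}$. By (C.1) and (C.2), $E\Lambda^2\le Ch^{-1}(\nu^2+\epsilon^2)$. The function $\Lambda$ is determined by $(v,\hat f_1,\dots,\hat f_T)$, which takes at most $N^{T+1}$ values. Since $\delta_\eta^2/h\le\epsilon^2$, (B.1) gives $|(\hat E-E)\Lambda|\le C(\nu\epsilon+\epsilon^2)$.

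At $v=\hat v_t$ we have $\hat E\Lambda\le0$, so $\nu\le C\epsilon$. Outside a further event of probability $\eta/3$, we conclude that
$$E\{1_{B_t}(\hat v_t-v_t)^2\}\le Ch^{s+t-2}\quad\text{for all }t\le T.\tag{C.4}$$

**Step 3: Telescoping.** Define
$$R_t=\rho_{t,h}(\hat U_t)-\rho_{t,h}(U_t)-K_h(\hat U_t)\Delta_{t+1}+K_h(U_t)\Delta_t.$$
By construction, $\hat a_1\hat v_1=1$ and $\hat a_tK_h(\hat U_t)=\hat a_{t+1}\hat v_{t+1}$. As in the mixed bias lemma of CNSS, adjacent periods combine:
$$\hat\psi-f_1=\sum_{t=1}^T\hat a_t\Big[\rho_{t,h}(U_t)+\{\hat v_t-K_h(U_t)\}\Delta_t+R_t\Big].\tag{C.5}$$

Note that $|\hat a_t|\le Ch^{1-t}1_{B_t}$. By (B.2) and (C.3), the first term in brackets contributes at most $Ch^s$ to the absolute bias. For the second, condition on $H_t$ and apply Cauchy–Schwarz with (B.3), (C.3), and (C.4). Its contribution is at most
$$Ch^{1-t}\,h^{(s+t-2)/2}\,h^{(s+t)/2}=Ch^s.$$

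**Step 4: The remainder.** For some $\bar U$ between $U_t$ and $\hat U_t$,
$$R_t=\{K_h(\bar U)-K_h(\hat U_t)\}\Delta_{t+1}-\{K_h(\bar U)-K_h(U_t)\}\Delta_t.$$
Let $M=\max(|\Delta_t|,|\Delta_{t+1}|)$. All three kernel values vanish if $|U_t|>h+2M$. Hence
$$|R_t|\le C\omega(M)\le C\omega(|\Delta_t|)+C\omega(|\Delta_{t+1}|),\qquad\omega(x)=\min\Big(\frac{x^2}{h^2},\frac xh\Big)1(|U_t|\le h+2x).$$

Because $\Delta_t$ is $H_t$-measurable, $E\{\omega(|\Delta_t|)\mid H_t\}\le6L\Delta_t^2/h$. By (C.3), its integral over $B_t$ is at most $Ch^{s+t-1}$. For the other term, split at $h^s$ and use (C.1) and (C.3):
$$E\{1_{B_t}\omega(|\Delta_{t+1}|)\}\le h^{2s-2}P(B_t,\,|U_t|\le3h)+Ch^{s+t-1}\le Ch^{s+t-1}.$$
Thus $E|\hat a_tR_t|\le Ch^s$, and (C.5) gives
$$|E\hat\psi-\theta_0|\le Ch^s.\tag{C.6}$$

**Step 5: The test fold.** We have $|\hat\psi|\le Ch^{1-T}$. By (C.3), $E\hat a_t^2\le Ch^{1-t}$, so $E\hat\psi^2\le Ch^{1-T}$. By Bernstein's inequality, with conditional probability at least $1-\eta/3$,
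$$|\hat\theta-E\hat\psi|\le C\Big\{\frac{\ln(2/\eta)}{nh^{T-1}}\Big\}^{1/2}+C\,\frac{\ln(2/\eta)}{nh^{T-1}}.$$
The last term is at most $C\delta_\eta^2h^{1-T}\le Ch^{s+1}$. Combining with (C.6) completes the proof. ∎

### C.2 Proof of Corollary 1

The conditions imply $h\to0$ and $nh^{s+T}\to\infty$. Choose $\eta\to0$ slowly enough that $\delta_\eta^2\le h^{s+T}$. Then (C.1)–(C.6) hold on a training event of probability tending to one. Condition on a training fold in this event, and let $\sigma^2$ be the variance of $\hat\psi$.

**Step 1: The variance.** Choose $\gamma\in(0,1]$ with $|K|\ge|K(0)|/2$ on $[-\gamma,\gamma]$. Let $A_t=\{|\hat U_j|\le\gamma h\text{ for all }j<t\}$. The event $A_{t+1}$ occurs whenever $A_t$ occurs, $|U_t|\le\gamma h/2$, and both $|\Delta_t|$ and $|\Delta_{t+1}|$ are at most $\gamma h/4$. Eventually $h^s\le\gamma h/4$, so Assumption 1 and (C.1) give
$$P(A_{t+1})\ge\frac{\gamma h}L\{P(A_t)-Ch^{s+t-2}\}-Ch^{s+t-1}.$$
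Since $s>1$, induction gives $P(A_T)\ge ch^{T-1}$ for small $h$.

By (C.3), $P(B_{T+1})\le Ch^T$. On $A_T\setminus B_{T+1}$, we have $|\hat a_T|\ge ch^{1-T}$ and $|\rho_{T,h}(\hat U_T)|\ge\min(\tau_T,1-\tau_T)$. So the last summand of $\hat\psi$ has second moment at least $ch^{1-T}$. The other summands have second moments $O(h^{2-T})$, and $E\hat\psi$ is bounded. Hence $\sigma^2\asymp h^{1-T}$.

**Step 2: Normal approximation.** It follows that
$$\frac{\sup|\hat\psi|^2}{n\sigma^2}\le\frac C{nh^{T-1}}\to0.$$
The Berry–Esseen theorem gives $n^{1/2}(\hat\theta-E\hat\psi)/\sigma\rightsquigarrow\mathcal N(0,1)$, and Chebyshev's inequality gives $\hat\sigma/\sigma\to1$ in probability. Both hold uniformly over the training event. Finally, by (C.6),
$$n^{1/2}|E\hat\psi-\theta_0|/\sigma\le C(nh^{2s+T-1})^{1/2}\to0.\qquad∎$$
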